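\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\vx}{\vec{\mathbf{x}}}
\newcommand{\vz}{\vec{\mathbf{z}}}
\newcommand{\vb}{\vec{\mathbf{b}}}

\title{ATLAS: Universal Function Approximation from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
ATLAS is a neural network architecture built from exponentials of sums of single-variable B-splines. Van Deventer and Bosman proved that it approximates every continuous function on a compact domain. Their proof takes a polynomial from the Stone--Weierstrass theorem, rewrites it with logarithms, and approximates the logarithms with splines. This paper gives a direct proof that uses no earlier approximation theorem. An approximant is written down from finitely many values of the target function, and one telescoping sum bounds its error. The approximant is already an ATLAS model, so no second approximation is needed. The proof works at every fixed spline density, including the lowest. A short proof of the accompanying exact representation of polynomials is also provided.
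\end{abstract}

\section{Introduction}

A model that is trained on one task after another can lose what it learned first. Van Deventer and Bosman~\citep{atlas} designed ATLAS to limit this catastrophic forgetting. Its parameters are coefficients of locally supported splines, so inputs that are far apart in every coordinate update different parameters. Their main theorem says that this design still allows any continuous function on a compact domain to be uniformly approximated.

The proof in~\citep{atlas} approximates twice. The target function is first replaced by a polynomial, using the Stone--Weierstrass theorem. Each monomial is then written in terms of exponentials of sums of logarithms. Finally the logarithms are replaced by splines, using the density of splines, and the resulting errors are followed through the exponentials.

This paper removes both approximation theorems from the argument. A Gaussian is the exponential of a sum of single-variable quadratics, and quadratics are themselves cubic splines. Any polynomial expression in Gaussians is therefore exactly an ATLAS model. One such expression is
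\[
y(\vz_1)\,\varphi_1+y(\vz_2)\,(1-\varphi_1)\varphi_2+y(\vz_3)\,(1-\varphi_1)(1-\varphi_2)\varphi_3+\cdots,
\]
where $y$ is the target function and $\varphi_k$ is a narrow Gaussian centred at a sample point $\vz_k$. To show that it is close to $y$, one needs only uniform continuity, the inequality $1-e^{-t}\le t$, and the fact that exponential decay beats polynomial growth.

\section{Relevant Studies}

Van Deventer and Bosman note that the sub-algebra form of the Stone--Weierstrass theorem gives another proof of universality~\citep{atlas}. This is the standard route for sums of exponentials~\citep{diaconis,cotter} and sums of Gaussians~\citep{girosi}, and the statement of Theorem~\ref{thm:approx} below is known from that work. The route is brief because the cited theorem does the approximating. The same authors later gave a universality theorem for the related ABEL-Spline architecture on the unit cube~\citep{abel}; the appendix containing its proof was not consulted for this paper. For ExSpliNet, another spline architecture, universality is obtained from Kolmogorov's superposition theorem or from multi-variable spline theory~\citep{exsplinet}.

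A self-contained version of the sub-algebra route has to include a proof of density. The usual proof of the Stone--Weierstrass theorem approximates the absolute value, passes to maxima and minima, and makes two covering arguments. Weierstrass's Gaussian convolution and Bernstein's polynomials are more explicit, but on a general compact domain they first require an extension of the target function. Convolution then needs a normalising integral and a passage to finite sums, while Bernstein's method needs a variance computation. Pinkus~\citep{pinkus} surveys these arguments. The division of the error into near and distant contributions is borrowed from them.

The closest methods are the elementary proofs of the Stone--Weierstrass theorem by Brosowski and Deutsch~\citep{brosowski}, Ransford~\citep{ransford}, and especially Prolla~\citep{prolla}. They use polynomials such as $(1-t^a)^b$, found in the work of Jewett~\citep{jewett} and Kuhn~\citep{kuhn}, to build functions that are nearly one on one set and nearly zero on another. Prolla combines such functions with the telescoping product that is standard for partitions of unity~\citep[Theorem~2.13]{rudin}.

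The same product is used here. The simplification is that the construction of approximate step functions can be skipped. On a grid of spacing $1/N$, a Gaussian of width $1/\sqrt N$ is already nearly one on its own cell. Its tail is exponentially small in $N$, while there are only $N^n$ cells.

The one fact needed about B-splines is that they reproduce quadratics. This is classical~\citep{marsden}, and is verified directly below.

\section{Notation}

A point of $\mathbb{R}^n$ is written $\vx=(x_1,\dots,x_n)$, and $\|\vx\|$ is its Euclidean norm. All functions are real-valued. A \emph{quadratic} is a single-variable polynomial of degree at most two. An empty product equals one. To \emph{normalise} a compact domain is to map it into $[0,1]^n$ by a change of variables $\vx\mapsto(\vx-\vb)/\ell$ with $\ell>0$.

\section{Exponential Representation Theorem}

The exponentials in ATLAS come in pairs with opposite signs and prescribed scale factors. One such pair can carry any real coefficient.

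\begin{lemma}\label{lem:pair}
For any $c\in\mathbb{R}$ and $\lambda>0$ there is an $s\in\mathbb{R}$ such that, for all $G\in\mathbb{R}$,
\[
c\exp(G)=\lambda\exp(G+s)-\lambda\exp(G-s).
\]
\end{lemma}

\begin{proof}
Choose $s$ with $2\lambda\sinh s=c$.
\end{proof}

When $G$ is a sum of single-variable functions, the constants $\pm s$ are absorbed into the first summand.

\begin{theorem}[Exponential representation; Theorem 1 of~\citep{atlas}]\label{thm:rep}
Let $p(\vx)=\sum_{i\in\mathcal I}a_i\prod_{j=1}^n x_j^{i_j}$ be a polynomial. There are continuous functions $g_{i,j}$ and $h_{i,j}$ on $(0,\infty)$ such that, on the positive orthant,
\[
p(\vx)=\sum_{i\in\mathcal I}\Big[\exp\Big(\sum_{j=1}^n g_{i,j}(x_j)\Big)-\exp\Big(\sum_{j=1}^n h_{i,j}(x_j)\Big)\Big].
\]
\end{theorem}

\begin{proof}
As in~\citep{atlas}, write each monomial as $a_i\exp(\sum_j i_j\log x_j)$. Apply Lemma~\ref{lem:pair} with $\lambda=1$.
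\end{proof}

\begin{remark}
Taking $\lambda=k^{-2}$ for the $k$th monomial gives the weighted representation in Theorem~2 of~\citep{atlas}, with all unused functions set to zero. Neither representation is needed in what follows. Only Lemma~\ref{lem:pair} is used again.
\end{remark}

\section{Exponential Approximation Theorem}

This section contains the only estimate in the proof.

\begin{definition}[Quadratic exponential sums]
Let $\mathcal E$ be the set of finite sums
\[
\sum_{k=1}^M c_k\exp\Big(\sum_{j=1}^n q_{k,j}(x_j)\Big),
\]
where the $c_k$ are real numbers and the $q_{k,j}$ are quadratics.
\end{definition}

The set $\mathcal E$ contains the constants and the Gaussians $\exp(-N\|\vx-\vz\|^2)$. It is closed under sums, and also under products, since exponents add. Translating and rescaling the variables leaves it unchanged.

\begin{theorem}[Exponential approximation]\label{thm:approx}
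Let $y$ be continuous on a compact set $K\subset\mathbb{R}^n$, and let $\varepsilon>0$. There is a $u\in\mathcal E$ with $|y-u|<\varepsilon$ on $K$.
\end{theorem}

\begin{proof}
Normalise so that $K\subset[0,1]^n$. Choose $B$ with $|y|\le B$, and $\delta>0$ such that $|y(\vx)-y(\vz)|\le\varepsilon/2$ whenever $\vx,\vz\in K$ and $\|\vx-\vz\|\le\delta$.

Cut the unit cube into $N^n$ cubic cells of side $1/N$, and pick a point of $K$ in each cell that meets $K$. Call these points $\vz_1,\dots,\vz_m$, where $m\le N^n$. Define
\[
\varphi_k(\vx)=e^{-N\|\vx-\vz_k\|^2},\qquad
R_k=\prod_{l=1}^{k}(1-\varphi_l),\qquad
w_k=\varphi_kR_{k-1},\qquad
u=\sum_{k=1}^m y(\vz_k)\,w_k .
\]
Then $u\in\mathcal E$ and $0\le w_k\le\varphi_k$. Since $w_k=R_{k-1}-R_k$, the weights telescope to $\sum_k w_k=1-R_m\le 1$. Hence, for $\vx\in K$,
\[
y(\vx)-u(\vx)=y(\vx)R_m(\vx)+\sum_{k=1}^m\big(y(\vx)-y(\vz_k)\big)\,w_k(\vx).
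\]
The point $\vx$ shares a cell with some $\vz_l$, so
\[
0\le R_m(\vx)\le 1-\varphi_l(\vx)\le N\|\vx-\vz_l\|^2\le n/N .
\]
The terms of the sum with $\|\vx-\vz_k\|\le\delta$ contribute at most $\varepsilon/2$ in total. Every other term has $w_k(\vx)\le\varphi_k(\vx)\le e^{-N\delta^2}$. Therefore
\[
|y(\vx)-u(\vx)|\le\frac{Bn}{N}+\frac{\varepsilon}{2}+2BN^ne^{-N\delta^2}.
\]
The right-hand side does not depend on $\vx$, and is less than $\varepsilon$ for large $N$.
\end{proof}

\begin{corollary}[Prescribed scale factors]\label{cor:pairs}
Let $y$, $K$ and $\varepsilon$ be as in Theorem~\ref{thm:approx}, and let $\lambda_1,\lambda_2,\dots$ be any positive numbers. There are an integer $M$ and quadratics $g_{k,j}$ and $h_{k,j}$ such that, for all $\vx\in K$,
\[
\bigg|\,y(\vx)-\sum_{k=1}^M\lambda_k\Big[\exp\Big(\sum_{j=1}^n g_{k,j}(x_j)\Big)-\exp\Big(\sum_{j=1}^n h_{k,j}(x_j)\Big)\Big]\bigg|<\varepsilon .
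\]
\end{corollary}

\begin{proof}
Write $u$ as in the definition of $\mathcal E$, and apply Lemma~\ref{lem:pair} to its $k$th term with $\lambda=\lambda_k$.
\end{proof}

The choice $\lambda_k=1$ gives Corollary~1 of~\citep{atlas}, the universal approximation theorem for exponentials and continuous single-variable functions.

\section{Single-Variable Functions}

It remains to recognise quadratics as splines of the kind used in~\citep{atlas}. These are built from the uniform cubic B-spline
\[
S(x)=\frac16\begin{cases}
x^3 & 0\le x<1,\\
-3(x-1)^3+3(x-1)^2+3(x-1)+1 & 1\le x<2,\\
3(x-2)^3-6(x-2)^2+4 & 2\le x<3,\\
(4-x)^3 & 3\le x<4,\\
0 & \text{otherwise.}
\end{cases}
\]

\begin{definition}[Mixed-density B-spline function~\citep{atlas}]
A mixed-density B-spline function of maximum density $r\ge0$ has the form
\[
f(x)=\sum_{\rho=0}^{r}\sum_{i=1}^{2^{\rho+2}}\theta_{\rho,i}\,S\big((2^{\rho+2}-3)x+4-i\big),\qquad\theta_{\rho,i}\in\mathbb{R}.
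\]
\end{definition}

\begin{lemma}\label{lem:quad}
For every $r\ge0$, each quadratic agrees on $[0,1]$ with a mixed-density B-spline function of maximum density $r$.
\end{lemma}

\begin{proof}
Set the coefficients with $\rho>0$ to zero. On $[0,1]$, the remaining basis functions $S_i(x)=S(x+4-i)$ satisfy
\[
6S_1=(1-x)^3,\quad 6S_2=3x^3-6x^2+4,\quad 6S_3=-3x^3+3x^2+3x+1,\quad 6S_4=x^3 .
\]
Their span contains all quadratics, because
\[
S_1+S_2+S_3+S_4=1,\qquad -S_1+S_3+2S_4=x,\qquad S_1+S_3+4S_4=x^2+\tfrac13 .\qedhere
\]
\end{proof}

\section{ATLAS}

\begin{definition}[ATLAS~\citep{atlas}]
An ATLAS model of maximum density $r$ is a function
\[
A(\vx)=\sum_{j=1}^n f_j(x_j)+\sum_{k=1}^M\frac1{k^2}\Big[\exp\Big(\sum_{j=1}^n g_{k,j}(x_j)\Big)-\exp\Big(\sum_{j=1}^n h_{k,j}(x_j)\Big)\Big],
\]
in which all $f_j$, $g_{k,j}$ and $h_{k,j}$ are mixed-density B-spline functions of maximum density $r$.
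\end{definition}

The spline grids partition the unit interval. A domain that is not contained in $[0,1]^n$ is therefore normalised before the model is applied. This convention is implicit in~\citep{atlas}, and the theorem stated there requires it: every basis function vanishes for $x\ge4$, so without normalisation every model is zero on $[4,5]^n$.

\begin{theorem}[ATLAS universal function approximation]\label{thm:main}
Let $y$ be continuous on a compact set $K\subset\mathbb{R}^n$, let $\varepsilon>0$, and fix any integer $r\ge0$. There is an ATLAS model $A$ of maximum density $r$ with $|y-A|<\varepsilon$ on $K$.
\end{theorem}

\begin{proof}
Normalise so that $K\subset[0,1]^n$, and apply Corollary~\ref{cor:pairs} with $\lambda_k=k^{-2}$. By Lemma~\ref{lem:quad}, the approximant equals an ATLAS model on $[0,1]^n$, with every $f_j=0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~4 of~\citep{atlas}, where $K$ lies in the positive orthant and $r$ may depend on $y$ and $\varepsilon$. Taking $y$ to be a polynomial gives Theorem~3 of~\citep{atlas}.
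\end{remark}

\begin{remark}
During training, ATLAS updates only the coefficients of density $r$ and holds the others constant. For $r=0$, every coefficient used above is trainable. Appendix~\ref{app:top} shows that the trainable coefficients alone suffice for every other $r$ as well.
\end{remark}

\section{Conclusion}

The universality of ATLAS follows from one estimate on a telescoping sum of Gaussians and two exact observations. A pair of exponentials can carry any coefficient, and quadratics are cubic splines. The proof does not use the Stone--Weierstrass theorem, the density of splines, an extension of the target function, or integration. It also shows that the spline density can stay fixed while the number of exponential terms grows.

Like the original theorem, the result concerns existence. Expanding the approximant can produce up to $2^m-1$ exponential pairs, and no claim is made that this size is economical or that gradient descent finds these parameters.

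\begin{thebibliography}{99}

\bibitem{atlas}
H.~P. van Deventer and A.~S. Bosman.
ATLAS: Universal function approximator for memory retention.
arXiv:2208.05388, 2022.

\bibitem{diaconis}
P.~Diaconis and M.~Shahshahani.
On nonlinear functions of linear combinations.
\emph{SIAM J. Sci. Stat. Comput.}, 5:175--191, 1984.

\bibitem{cotter}
N.~E. Cotter.
The Stone--Weierstrass theorem and its application to neural networks.
\emph{IEEE Trans. Neural Networks}, 1:290--295, 1990.

\bibitem{girosi}
F.~Girosi and T.~Poggio.
Networks and the best approximation property.
\emph{Biol. Cybern.}, 63:169--176, 1990.

\bibitem{abel}
H.~van Deventer and A.~S. Bosman.
Distal interference: Exploring the limits of model-based continual learning.
arXiv:2402.08255, 2024.

\bibitem{exsplinet}
D.~Fakhoury, E.~Fakhoury, and H.~Speleers.
ExSpliNet: An interpretable and expressive spline-based neural network.
arXiv:2205.01510, 2022.

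\bibitem{pinkus}
A.~Pinkus.
Density in approximation theory.
arXiv:math/0501328, 2005.

\bibitem{brosowski}
B.~Brosowski and F.~Deutsch.
An elementary proof of the Stone--Weierstrass theorem.
\emph{Proc. Amer. Math. Soc.}, 81:89--92, 1981.

\bibitem{ransford}
T.~J. Ransford.
A short elementary proof of the Bishop--Stone--Weierstrass theorem.
\emph{Math. Proc. Cambridge Philos. Soc.}, 96:309--311, 1984.

\bibitem{prolla}
J.~B. Prolla.
On the Weierstrass--Stone theorem.
\emph{J. Approx. Theory}, 78:299--313, 1994.

\bibitem{jewett}
R.~I. Jewett.
A variation on the Stone--Weierstrass theorem.
\emph{Proc. Amer. Math. Soc.}, 14:690--693, 1963.

\bibitem{kuhn}
H.~Kuhn.
Ein elementarer Beweis des Weierstrassschen Approximationssatzes.
\emph{Arch. Math.}, 15:316--317, 1964.

\bibitem{rudin}
W.~Rudin.
\emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem{marsden}
M.~J. Marsden.
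An identity for spline functions with applications to variation-diminishing spline approximation.
\emph{J. Approx. Theory}, 3:7--49, 1970.

\end{thebibliography}

\appendix

\section{Using only the maximum density}\label{app:top}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the coefficients of density below $r$ may all be taken to be zero.

\begin{lemma}\label{lem:top}
For every integer $L\ge1$, the span of the functions $S(Lx+4-i)$, $1\le i\le L+3$, contains every quadratic on $[0,1]$.
\end{lemma}

\begin{proof}
Let $q$ be a quadratic, with constant second derivative $q''$. By linearity, the three identities in the proof of Lemma~\ref{lem:quad} give
\[
q(t)=\sum_{i\in\mathbb{Z}}\Big(q(i-2)-\frac{q''}{6}\Big)\,S(t+4-i)
\]
for $0\le t\le1$. Applying this to the integer translates of $q$ and shifting the index proves it for all real $t$. For $0\le t\le L$, only the indices $1\le i\le L+3$ contribute. Substitute $t=Lx$, and note that $q(Lx)$ ranges over all quadratics in $x$.
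\end{proof}

Using Lemma~\ref{lem:top} with $L=2^{r+2}-3$ in place of Lemma~\ref{lem:quad} gives a model in Theorem~\ref{thm:main} whose non-zero coefficients all have density $r$.

\end{document}
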